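\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{A simpler complexity analysis of single-machine scheduling\\ with an external resource}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some of the jobs on a single machine need a resource that is rented for one uninterrupted period. Briskorn, Davari and Matuschke classified the sixteen problems that arise from four scheduling costs and four ways of trading them against the length of this period. We give a shorter, self-contained proof of their whole classification, for nonnegative integer processing times and weights. The polynomial algorithm for weighted completion time plus renting cost follows from a lower bound in which each job is charged separately. The two pseudo-polynomial algorithms for weighted completion time become one algorithm with two ways of storing a function. One lemma handles both due-date objectives. We recover every running time in the classification and improve five of them.
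\end{abstract}

\section{Introduction}

A firm that hires a crane pays for it from its first use to its last, including the time in between. Grouping the jobs that need the crane lowers the rent, but may hold up urgent jobs that do not need it. \citet{BDM} study this conflict on a single machine. They consider a budget on the renting period, a budget on the scheduling cost, the Pareto front, and a linear combination of the two objectives. Their main result is a classification of these four variants for four scheduling costs: two of the problems are polynomially solvable, and the other fourteen are NP-hard but solvable in pseudo-polynomial time. We know of no other proof of this result.

Without the resource, the problems are classical. Sorting minimizes weighted completion time \citep{Smith} and maximum lateness \citep{Jackson}, and dynamic programming minimizes the weighted number of tardy jobs \citep{LM}. With the resource, \citet{BDM} use three structural lemmas and nine dynamic programs, and then four more lemmas for the polynomial case. Our proof uses two structural lemmas and five recursions, none of which is needed for the polynomial case. The savings come from four changes.

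\begin{itemize}
\item For weighted completion time plus renting cost, we ignore all interaction between jobs that do not need the resource. Each such job then takes the cheapest of three options, and the resulting lower bound is attained. This replaces all the exchange arguments.
\item For weighted completion time under a budget, we treat one unknown block length as a variable. The same recursions then give both running times of the original analysis.
\item For due-date objectives, we cut the list of jobs where the deadlines pass the end of the renting period. This sharpens an exchange that \citet[Lemma~5]{BDM} use for tardy jobs only. It removes one dynamic program for each objective and, for maximum lateness, also the step that merges two tables.
\item For the hardness of total completion time, we reduce directly from \textsc{Partition}. One identity and two counting bounds replace the long estimates.
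\end{itemize}

Several ingredients are taken from \citet{BDM}: the contraction in Lemma~\ref{lem:split}, the use of separate tables on the two sides of a split, the recursions \eqref{eq:lmax} and \eqref{eq:tardy}, the use of one short and one long resource job in Theorem~\ref{thm:hardC}, and the reductions for due-date objectives. The pairing of jobs in Theorem~\ref{thm:hardC} is that of \textsc{Even-Odd-Partition} \citep{GTW}, and the count of positions is the usual one for parallel machines \citep{CMM}. \citet{LL} give a short hardness proof for a related problem with machine maintenance. Storing piecewise linear functions in a dynamic program is known from the graphical method \citep{LW,GLW}.

Section~\ref{sec:def} states the classification. Sections~\ref{sec:budget}, \ref{sec:other} and~\ref{sec:sum} prove it, and Section~\ref{sec:end} concludes.

\section{Problem definition}\label{sec:def}

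Each job $j\in J=\{1,\dots,n\}$ has a processing time (or length) $p_j$, a weight $w_j$ and a due date $d_j$. Lengths and weights are nonnegative integers. We write $p(S)$ and $w(S)$ for their sums over a set $S$, and assume that $P=p(J)$ and $W=w(J)$ are positive. The jobs in a nonempty set $J^r$, called \emph{r-jobs}, need the resource. Those in $J^o=J\setminus J^r$ are \emph{o-jobs}.

A sequence $\sigma$ is processed from time $0$ without idle time. Job $j$ has completion time $C_j$ and lateness $L_j=C_j-d_j$. We set $U_j=1$ if $L_j>0$ and $U_j=0$ otherwise. The renting period runs from the start of the first r-job to the end of the last, and its length is $er(\sigma)$. For a cost
$\gamma\in\{\sum C_j,\ \sum w_jC_j,\ \max L_j,\ \sum w_jU_j\}$,
the four problems are as follows.
\begin{itemize}
\item $1|er|\gamma$: minimize $\gamma$ subject to $er\le K^r$, for a given integer $K^r$.
\item $1|\gamma|er$: minimize $er$ subject to $\gamma\le K^\gamma$.
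\item $1||(\gamma,er)$: find a sequence for each Pareto-optimal pair $(\gamma,er)$.
\item $1||\gamma+er$: minimize $\gamma+\lambda\cdot er$, for a given $\lambda\ge0$.
\end{itemize}

\begin{theorem}[Classification]\label{thm:main}
All sixteen problems can be solved within the times in Table~\ref{tab}. All of them except $1||\sum C_j+er$ and $1||\sum w_jC_j+er$ are NP-hard.
\end{theorem}

Running times count arithmetic operations. As in \citet{BDM}, the pseudo-polynomial bounds take the jobs as sorted. Sorting adds $O(n\log n)$, which is absorbed if all lengths are positive.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
Problem & $\sum C_j$ & $\sum w_jC_j$ & $\max L_j$ & $\sum w_jU_j$\\
\hline
$1|er|\gamma$ & $O(n^2P)$ & $O(nP\min\{P,W\})$ & $O(nP)$ & $O(nP^4)$\\
$1|\gamma|er$ & $O(n^2P)$ & $O(nP\min\{P,W\})$ & $O(nP)$ & $O(nP^4)^{\dagger}$\\
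$1||(\gamma,er)$ & $O(nP^2)$ & $O(nP^2)$ & $O(nP)^{*}$ & $O(nP^4)^{*}$\\
$1||\gamma+er$ & $O(n\log n)$ & $O(n\log n)$ & $O(nP)^{*}$ & $O(nP^4)^{*}$\\
\hline
\end{tabular}
\caption{Running times. The bounds of \citet{BDM} are larger by a factor $P$ at $*$ and by a factor $\log P$ at $\dagger$, and are the same elsewhere. The bounds for $\sum C_j$ follow from those for $\sum w_jC_j$ with $W=n$.}
\label{tab}
\end{table}

Let $S[a,b]=\{j\in S:a\le j\le b\}$ and $t_j=p(J[1,j])$. A row of disjoint sets, such as $XMY$, denotes the sequence that processes these blocks in turn, each in increasing order of index. An \emph{inversion} is a pair $i<j$ in which $j$ is processed before $i$. We use two elementary identities.

For completion-time objectives, number the jobs by nonincreasing $w_j/p_j$, with jobs of length zero first. Then $\delta_{ij}=w_ip_j-w_jp_i$ is nonnegative for $i<j$. Such a pair contributes $w_jp_i$ to the cost if $i$ comes first and $w_ip_j$ otherwise, so
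\begin{equation}\label{eq:inv}
\sum_j w_jC_j=\sum_j w_jt_j+\sum_{\text{inversions }i<j}\delta_{ij}.
\end{equation}

For due-date objectives, number the jobs by nondecreasing $d_j$ and put $d_{n+1}=\infty$. Let $\ell_j=t_j-d_j$, and let $\Delta_j$ be the total length of the jobs of higher index that precede $j$. Then
\begin{equation}\label{eq:delay}
\max_j L_j=\max_j\,(\ell_j+\Delta_j).
\end{equation}
Indeed, the set consisting of $J[1,j]$ and all predecessors of $j$ has length $t_j+\Delta_j$. Its last job $i$ satisfies $i\le j$ and $C_j\le t_j+\Delta_j\le C_i$. Hence $L_j\le\ell_j+\Delta_j\le L_i$.

These identities contain the rules of Smith and Jackson: sorting a block of consecutive jobs by index does not increase its weighted completion time or its maximum lateness, respectively.

\section{Complexity results for $1|er|\gamma$}\label{sec:budget}

We arrange the proofs so that they also serve the other variants. Hardness is proved for the \emph{decision problem}, which asks whether some sequence has $er\le K^r$ and $\gamma\le K^\gamma$. We reduce from the NP-hard problem \textsc{Partition} \citep{Karp}: given positive integers $a_1,\dots,a_m$ with even sum $2B$, decide whether some of them sum to $B$.

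For the algorithms, a \emph{candidate} is a sequence labelled with upper bounds $(c,r)$ on its values $(\gamma,er)$. A family of candidates is \emph{complete} if, for every sequence $\sigma$, it has a label with $c\le\gamma(\sigma)$ and $r\le er(\sigma)$. Each label is then weakly dominated by an attainable pair and vice versa, which gives the following.

\begin{observation}\label{obs}
The nondominated labels of a complete family are exactly the Pareto-optimal pairs. Each of the four problems can therefore be solved by optimizing over the labels.
\end{observation}

Our algorithms compute labels, and recover the selected sequences by backtracking. Infeasible table entries, including those with an argument outside $\{0,\dots,P\}$, are $+\infty$ in a minimization and $-\infty$ in a maximization. They yield no candidates.

\subsection{Total weighted completion time}

We begin with hardness for unit weights, and then give the algorithm for general weights.

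\begin{theorem}\label{thm:hardC}
The decision problem for $\sum C_j$, and hence $1|er|\sum C_j$, is NP-hard.
\end{theorem}

\begin{proof}
Given an instance of \textsc{Partition}, let $N=13m^3B$ and $q_k=N+3(m-k)B$. For $k=1,\dots,m$, \emph{pair $k$} consists of two o-jobs of lengths $q_k$ and $q_k+a_k$. All these lengths lie in $[N,N+3mB)$, and both jobs of pair $k$ are longer than both jobs of pair $k+1$. Put
\[
D=\sum_k q_k+B,\qquad \Phi^*=\sum_k k\,(2q_k+a_k),\qquad T=\Phi^*+(m+1)(D+1).
\]
Add a short r-job of length $1$ and a long r-job of length $T+1$. Let $K^r=P-D$ and $K^\gamma=P+T$.

If the long job is not last, then it and the last job alone cost more than $P+T$. So consider a sequence that consists of a list $S_1$, the short job, a list $S_2$ and the long job. It has $er\le K^r$ exactly when $p(S_1)\ge D$. If $\Phi(S)$ denotes the total completion time of a list $S$ run alone from time $0$, then
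\begin{equation}\label{eq:two}
\sum_j C_j-P=\Phi(S_1)+\Phi(S_2)+(|S_2|+1)\,(p(S_1)+1).
\end{equation}

Suppose that $\sum_{k\in I}a_k=B$. Give $S_1$ the longer job of pair $k$ if $k\in I$ and the shorter one otherwise. Give $S_2$ the other o-jobs, and order both lists by increasing length. Then $p(S_1)=D$ and \eqref{eq:two} equals $T$, so both budgets are met.

Conversely, suppose that both budgets are met. The completion times of the o-jobs sum to at least $m(2m+1)N$. If $|S_1|>m$, the short job adds at least $(m+1)N$. This is impossible, since
\[
T\le 2m(m+1)(N+3mB)<(2m^2+2m+1)N.
\]
Hence $|S_2|\ge m$, and the last term of \eqref{eq:two} is at least $(m+1)(D+1)$.

Let $Q_k$ be the set of o-jobs that are not among the last $k-1$ jobs of their list. Then $\Phi(S_1)+\Phi(S_2)=\sum_{k\ge1}p(Q_k)$. Since $|Q_k|\ge2(m-k+1)$, the length $p(Q_k)$ is at least that of pairs $k,\dots,m$ together, with equality only if $Q_k$ consists of these pairs. Summing over $k$ gives $\Phi(S_1)+\Phi(S_2)\ge\Phi^*$.

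As \eqref{eq:two} is at most $T$, all these bounds are tight. Thus $p(S_1)=D$, and pair $k$ equals $Q_k\setminus Q_{k+1}$, so it has one job in each list. The numbers $a_k$ whose longer job lies in $S_1$ therefore sum to $D-\sum_kq_k=B$.
\end{proof}

For $\kappa\in\{0,\dots,n\}$, call a sequence $XMY$ \emph{split at $\kappa$} if $X\subseteq J^o[1,\kappa]$ and $Y\subseteq J^o[\kappa+1,n]$. Such a sequence has $er\le p(M)$. We do not require $M$ to begin or end with an r-job.

\begin{lemma}\label{lem:split}
For every sequence $\sigma$ there is a split sequence $XMY$ with $p(M)=er(\sigma)$ and no larger weighted completion time.
\end{lemma}

\begin{proof}
Let $M$ be the block of $\sigma$ from the first r-job to the last, and sort it. While this block stays intact, replacing it by one job of length $p(M)$ and weight $w(M)$ changes the cost by a constant. By Smith's rule, the contracted instance has an optimal sequence in which the other jobs appear in index order. This sequence is split.
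\end{proof}

\begin{theorem}\label{thm:twc}
$1|er|\sum w_jC_j$ is solvable in time $O(nP\min\{P,W\})$.
\end{theorem}

\begin{proof}
Consider a job $j$ in a sequence split at $\kappa$, and let $x=p(X[1,j])$ and $y=p(Y[j,n])$. Then
\[
C_j=\begin{cases}
x & \text{if } j\in X,\\
t_j-x+p(X) & \text{if } j\in M[1,\kappa],\\
t_j+y-p(Y) & \text{if } j\in M[\kappa+1,n],\\
P-y+p_j & \text{if } j\in Y.
\end{cases}
\]
So the cost of $J[1,\kappa]$ depends only on $X$, and the cost of the other jobs depends only on $Y$.

Replace the terms $p(X)$ and $p(Y)$ in these formulas by a variable $u$. Let $F_j(x)$ be the least cost of $J[1,j]$ under the first two formulas, over all $X\subseteq J^o[1,j]$ of length $x$. Let $G_j(y)$ be the least cost of $J[j+1,n]$ under the last two, over all $Y\subseteq J^o[j+1,n]$ of length $y$. Both are functions of $u$. The only feasible initial entries are $F_0(0)=G_n(0)=0$, and
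\begin{align*}
F_j(x)&=\min\{F_{j-1}(x)+w_j(t_j-x+u),\ \ F_{j-1}(x-p_j)+w_jx\},\\
G_{j-1}(y)&=\min\{G_j(y)+w_j(t_j+y-u),\ \ G_j(y-p_j)+w_j(P-y+p_j)\},
\end{align*}
where the second terms are present only for $j\in J^o$.

Each entry is a minimum of affine functions of $u$ with integer slopes in $[-W,W]$. We can store either its values at $u=0,\dots,P$ or the least intercept for each slope. In both forms, adding an affine function, taking a minimum and evaluating take time linear in the size of the array. With the shorter form, the tables take time $O(nP\min\{P,W\})$.

Let $f_\kappa(x)$ be the value of $F_\kappa(x)$ at $u=x$, and $g_\kappa(y)$ that of $G_\kappa(y)$ at $u=y$. Their sum is the least cost of a sequence split at $\kappa$ with $p(X)=x$ and $p(Y)=y$. By Lemma~\ref{lem:split}, the labels
\begin{equation}\label{eq:labels}
\bigl(f_\kappa(x)+g_\kappa(y),\ P-x-y\bigr)
\end{equation}
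give a complete family. This remains true when we replace $f_\kappa(x)$ by $\min_{x'\ge x}f_\kappa(x')$, and likewise $g_\kappa$, since larger arguments only shorten $M$. Both functions are now nondecreasing. For each $(\kappa,x)$ it therefore suffices to try $y=\max\{0,P-K^r-x\}$, which takes time $O(nP)$ in total.
\end{proof}

\subsection{Maximum lateness}

The following reduction is that of \citet{BDM}.

\begin{theorem}\label{thm:hardL}
It is NP-hard to decide whether some sequence has $er\le K^r$ and no tardy job. Hence $1|er|\max L_j$ and $1|er|\sum U_j$ are NP-hard.
\end{theorem}

\begin{proof}
Take o-jobs of lengths $a_1,\dots,a_m$, all due at $2B+1$, and two r-jobs of length $1$, due at $B+1$ and at $2B+2=P$. Let $K^r=B+2$. No job is tardy exactly when the second r-job is last and the first starts by time $B$. The budget is then met exactly when the first starts at time $B$. This can be arranged if and only if some of the $a_k$ sum to $B$.
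\end{proof}

The next lemma supplies the structure for both due-date objectives.

\begin{lemma}\label{lem:cut}
Let $\sigma$ be a sequence, $L$ a number, and $E$ the set of jobs with lateness at most $L$ in $\sigma$. There are $\kappa\in\{0,\dots,n\}$ and a sequence $XMRYZ$ in which all jobs of $E$ still have lateness at most $L$, such that
\begin{enumerate}
\item[(i)] $X\cup M=E[1,\kappa]$, \ $X\subseteq J^o$, \ $R=J^r\setminus M$ \ and \ $Y=E\cap J^o[\kappa+1,n]$;
\item[(ii)] $p(M\cup R)\le er(\sigma)$ \ and \ $p(X\cup M\cup R)\le d_{\kappa+1}+L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the renting period of $\sigma$ end at time $e$, and let $\kappa$ be the number of jobs with $d_j+L<e$. The jobs of $E[1,\kappa]$ finish before $e$. Let $X$ consist of those that precede the first r-job, and $M$ of the others. Define $R$ and $Y$ by (i), and let $Z$ contain the remaining jobs. In $\sigma$, the jobs of $M\cup R$ lie in the renting period, and those of $X\cup M\cup R$ finish by $e\le d_{\kappa+1}+L$. This proves (ii).

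Arrange the five blocks, at first keeping the order of $\sigma$ within each. A job of $X\cup M$ gains no predecessor. Any other job $j\in E$ has $j>\kappa$ and gains predecessors only from $X\cup M\cup R$. It thus finishes by $\max\{C_j,e\}\le d_j+L$, where $C_j$ refers to $\sigma$. Now sort each block. The jobs of $X$, $M$ and $Y$ keep lateness at most $L$ by Jackson's rule. So do those of $E\cap R$, because $R$ ends by time $e$.
\end{proof}

\begin{theorem}\label{thm:lmax}
For $\max L_j$, the labels of a complete family can be listed in time $O(nP)$. In particular, $1|er|\max L_j$ is solvable in this time.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cut} with $L$ equal to the maximum lateness of $\sigma$, so that $E=J$. It shows that we need only consider sequences with the four blocks
\[
X\subseteq J^o[1,\kappa],\qquad M=J[1,\kappa]\setminus X,\qquad R=J^r[\kappa+1,n],\qquad Y=J^o[\kappa+1,n].
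\]
Here $\Delta_j$ is $p(X[j+1,\kappa])$ for $j\in M$, is $p(J^r[j+1,n])$ for $j\in Y$, and is zero otherwise. By \eqref{eq:delay}, the maximum lateness is the larger of $\max_{j\in M}(\ell_j+\Delta_j)$ and
\[
h_\kappa=\max\Bigl\{\max_{j\in J}\ell_j,\ \max_{j\in J^o[\kappa+1,n]}\bigl(\ell_j+p(J^r[j+1,n])\bigr)\Bigr\},
\]
where $\max\emptyset=-\infty$. The numbers $h_\kappa$ do not depend on $X$, and together take time $O(n)$ to compute.

Let $H_\kappa(x)$ be the least value of $\max_{j\in M}(\ell_j+\Delta_j)$ subject to $p(X)=x$. Putting job $\kappa$ into $M$ adds the term $\ell_\kappa$ to this maximum. Putting it into $X$ raises every term by $p_\kappa$. Thus $H_0(0)=-\infty$ and
\begin{equation}\label{eq:lmax}
H_\kappa(x)=\min\bigl\{\max\{H_{\kappa-1}(x),\ell_\kappa\},\ \ H_{\kappa-1}(x-p_\kappa)+p_\kappa\bigr\},
\end{equation}
with the second term only for $\kappa\in J^o$. The required labels are
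$\bigl(\max\{H_\kappa(x),h_\kappa\},\ P-x-p(J^o[\kappa+1,n])\bigr)$, one for each feasible $(\kappa,x)$.
\end{proof}

\subsection{Weighted number of tardy jobs}

Hardness follows from Theorem~\ref{thm:hardL}, so only the algorithm remains.

\begin{theorem}\label{thm:tardy}
For $\sum w_jU_j$, the labels of a complete family can be listed in time $O(nP^4)$. In particular, $1|er|\sum w_jU_j$ is solvable in this time.
\end{theorem}

\begin{proof}
For $u\in\{0,\dots,P\}$, consider disjoint sets $X\subseteq J^o[1,j]$ and $M\subseteq J[1,j]$ such that block $X$ has no tardy job when started at time $0$, and block $M$ has none when started at time $u$. Let $A^u_j(x,y,z)$ be the largest weight $w(X\cup M)$ subject to $p(X)=x$, $p(M)=y$ and $p(M\cap J^o)=z$. Write $p^o_j=p(\{j\}\cap J^o)$. Job $j$ is left out, appended to $X$ or appended to $M$. Hence $A^u_0(0,0,0)=0$ and
\begin{equation}\label{eq:tardy}
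A^u_j(x,y,z)=\max\begin{cases}
A^u_{j-1}(x,y,z),\\
w_j+A^u_{j-1}(x-p_j,y,z) & \text{if } j\in J^o \text{ and } x\le d_j,\\
w_j+A^u_{j-1}(x,y-p_j,z-p^o_j) & \text{if } u+y\le d_j.
\end{cases}
\end{equation}
Let $V_j(e)$ be the largest weight of a block $Y\subseteq J^o[j+1,n]$ that has no tardy job and ends by $P$ when started at time $e$. As in \citet{LM}, we have $V_n(e)=0$ for $0\le e\le P$ and
\[
V_{j-1}(e)=\max\{V_j(e),\ w_j+V_j(e+p_j)\},
\]
with the second term only if $j\in J^o$ and $e+p_j\le d_j$.

For each $(\kappa,u,y,z)$ with $A^u_\kappa(u,y,z)$ finite and $e:=u+z+p(J^r)\le d_{\kappa+1}$, list the label
\[
\bigl(W-A^u_\kappa(u,y,z)-w(J^r[\kappa+1,n])-V_\kappa(e),\ \ z+p(J^r)\bigr).
\]
Its sequence is $XMRYZ$, where $X$, $M$ and $Y$ attain the two table entries, $R=J^r\setminus M$, and $Z$ is the rest. The blocks $MR$ start at $u$, have length $z+p(J^r)$ and end at $e$. So the jobs of $X$, $M$, $Y$ and $J^r[\kappa+1,n]$ are on time, and the label is valid. Lemma~\ref{lem:cut} with $L=0$ shows that the family is complete. There are $O(nP^4)$ entries and labels, and each takes constant time.
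\end{proof}

\section{Complexity results for $1|\gamma|er$ and $1||(\gamma,er)$}\label{sec:other}

\begin{theorem}\label{thm:other}
For all four costs, $1|\gamma|er$ and $1||(\gamma,er)$ are NP-hard and can be solved within the times in Table~\ref{tab}.
\end{theorem}

\begin{proof}
A solution of either problem answers the decision problem, which is NP-hard by Theorems~\ref{thm:hardC} and~\ref{thm:hardL}.

To find the Pareto front, scan a complete family, keep the cheapest label for each $r\in\{0,\dots,P\}$, and discard the dominated ones in one pass. There are $O(nP^2)$ labels in \eqref{eq:labels}, $O(nP)$ in Theorem~\ref{thm:lmax} and $O(nP^4)$ in Theorem~\ref{thm:tardy}. Recovering at most $P+1$ sequences takes $O(nP)$ evaluations of table entries, which is within these bounds.

The front also solves $1|\gamma|er$ in the stated time for the due-date objectives. For $\sum w_jC_j$, recall that $f_\kappa$ and $g_\kappa$ are nondecreasing. The largest $y$ with $f_\kappa(x)+g_\kappa(y)\le K^\gamma$ can thus only decrease as $x$ grows. Once the tables are known, one sweep of length $O(P)$ for each $\kappa$ maximizes $x+y$.
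\end{proof}

\section{Complexity results for $1||\gamma+er$}\label{sec:sum}

\subsection{A polynomial algorithm for $1||\sum w_jC_j+er$}

The following proof needs only the identity \eqref{eq:inv}.

\begin{theorem}\label{thm:poly}
$1||\sum w_jC_j+er$ is solvable in time $O(n\log n)$.
\end{theorem}

\begin{proof}
For each o-job $j$, let
\[
\alpha_j=\sum_{i\in J^r[1,j]}\delta_{ij},\qquad \beta_j=\sum_{i\in J^r[j,n]}\delta_{ji}.
\]
If $j$ precedes all r-jobs, its inversions with them cost $\alpha_j$. If it follows all r-jobs, they cost $\beta_j$. Otherwise $j$ adds $\lambda p_j$ to the rent. No inversion has negative cost, so by \eqref{eq:inv} every sequence satisfies
\begin{equation}\label{eq:lb}
\sum_j w_jC_j+\lambda\cdot er\ \ge\ \sum_j w_jt_j+\lambda\,p(J^r)+\sum_{j\in J^o}\min\{\alpha_j,\lambda p_j,\beta_j\}.
\end{equation}

Let each o-job take its cheapest option:
\[
X=\{j\in J^o:\alpha_j\le\min\{\lambda p_j,\beta_j\}\},\qquad
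Y=\{j\in J^o:\beta_j<\min\{\alpha_j,\lambda p_j\}\},
\]
and $M=J\setminus(X\cup Y)$. The o-jobs of length zero have the lowest indices in $J^o$, and they lie in $X$ because $\alpha_j=0$. For the other o-jobs,
\[
\frac{\alpha_j}{p_j}=\sum_{i\in J^r}\max\Bigl\{0,\ w_i-p_i\frac{w_j}{p_j}\Bigr\},\qquad
\frac{\beta_j}{p_j}=\sum_{i\in J^r}\max\Bigl\{0,\ p_i\frac{w_j}{p_j}-w_i\Bigr\}.
\]
The first ratio is nondecreasing in $j$ and the second is nonincreasing. Hence $X$ is an initial segment of $J^o$ and $Y$ is a final segment, so $XMY$ has no inversion between two o-jobs. Its only inversions are those counted in $\alpha_j$ for $j\in X$ and in $\beta_j$ for $j\in Y$, and it has $er\le p(M)$. It therefore attains the bound \eqref{eq:lb}.

After sorting, all $\alpha_j$ and $\beta_j$ are obtained in time $O(n)$ from prefix sums of the lengths and weights of the r-jobs.
\end{proof}

\subsection{Complexity results for the due-date objectives}

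\begin{theorem}\label{thm:sumdue}
$1||\max L_j+er$ and $1||\sum w_jU_j+er$ are NP-hard, the latter even with unit weights. They are solvable in time $O(nP)$ and $O(nP^4)$, respectively.
\end{theorem}

\begin{proof}
For the algorithms, minimize $c+\lambda r$ over the labels of Theorems~\ref{thm:lmax} and~\ref{thm:tardy}. For hardness, take the instance of Theorem~\ref{thm:hardL} with $\lambda=1/(B+3)$. No due date exceeds $P$, so both $\max L_j$ and $\sum U_j$ are nonnegative integers that vanish exactly when no job is tardy. Since $\lambda(B+2)<1$, a sequence has $\gamma+\lambda\cdot er\le\lambda(B+2)$ exactly when it has no tardy job and $er\le B+2$.
\end{proof}

Theorems~\ref{thm:hardC}--\ref{thm:sumdue} together prove Theorem~\ref{thm:main}.

\section{Summary and conclusion}\label{sec:end}

We have reproved the classification of \citet{BDM}, using no outside result other than the NP-hardness of \textsc{Partition}. The proof also explains why pricing the resource is easier than budgeting it for weighted completion time. At a fixed price, the o-jobs choose their places independently and their choices never conflict, whereas a budget couples these choices. For each due-date objective, one family of candidates solves all four variants in the same time. We have not addressed the question, raised by \citet{BDM}, of whether total tardiness also admits a pseudo-polynomial algorithm.

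\end{document}
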